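# On causal inference when groups interfere through traced and randomly blocked contacts

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for estimating the effects of a treatment allocation program usually require either that groups do not affect one another or that the network along which they do so is known. We show that a record of the contacts that actually occur between groups can take the place of both requirements. We assume that all interference between groups passes through these contacts, that each contact is blocked at random with known probability, and that groups are allocated independently with known probabilities. Interference within groups, and the response of a group to the contacts it receives, are unrestricted. We construct signed inverse probability weights that give exactly unbiased estimators of direct, indirect, total and overall effects from a single population, and a variance estimator that is conservative in expectation on every network. For bounded outcomes and allocation weights, a sufficiently strong exponential moment condition on the observed chains of contact gives finite sample confidence intervals. For two-stage trials we determine the minimax rate, up to a logarithmic factor, at every strength of this condition. Without blocking, no estimator is uniformly consistent over these classes.

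## 1 Introduction

Interference is called partial when a population can be divided into groups such that treatment in one group has no effect on outcomes in another (Sobel, 2006; Hudgens and Halloran, 2008). Under this assumption, and with no restriction on interference within groups, Tchetgen Tchetgen and VanderWeele (2012) obtained inverse probability weighting estimators, a conservative variance estimator and finite sample confidence intervals. They closed by asking for a framework that would accommodate mediation together with interference, and interference between groups as well as within them.

These two requests are related. Groups affect one another because something passes between them, such as a message, a referral or an infected traveller. We call such an event a *contact*. Contacts mediate the interference between groups, and it may be possible to record those that occur even when nobody knows which others could have occurred.

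Existing work follows two main routes. The first takes the network, or the distances between units, as known. Examples are Aronow and Samii (2017) and, for trials with interference across clusters, Leung (2025) and He and Tchetgen Tchetgen (2026). Minimax theory for a specified interference structure has been developed by Kandiros et al. (2026) and Karwa and Airoldi (2026).

The second route leaves the network unknown. With no further information the effect of a population-wide program cannot then be estimated consistently (Basse and Airoldi, 2018). One may instead estimate a direct effect under the design actually used (Sävje et al., 2021). One may also restrict the outcomes, by assuming additivity and known baselines (Yu et al., 2022), low polynomial degree over a staggered rollout (Cortez et al., 2022), or a dynamic model with random interference weights (Shirani and Bayati, 2024).

In this paper we leave both the network and the form of the responses unknown, and make use of the mediators. The difficulty is that a group which would have made contact under the program of interest, but did not do so in the study, leaves no record. Its allocation cannot be reweighted, because we do not know which group it is. We show that contacts which were attempted and then randomly blocked can stand in exactly for these missing contacts, if they are given signed weights. This remains true when contacts are redundant, reinforce or inhibit one another, or feed back to their source. All three results of Tchetgen Tchetgen and VanderWeele then have counterparts without partial interference. To our knowledge, no earlier estimator is unbiased and root-$N$ consistent for these effects from one experiment when both the network and the form of the responses are unknown. Our root-$N$ rate requires short chains of contact, and we determine how short.

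Several ingredients are borrowed. Randomizing which messages reach their recipients is an established design in online experiments (Aral and Walker, 2012; Bakshy et al., 2012). Along a single unblocked chain our weights are those of per-decision importance sampling (Precup et al., 2000). Following a set of ancestors backward in time is the idea behind duality for interacting particle systems (Harris, 1978), and extrapolation by signed thinning goes back to Good and Toulmin (1956).

Sections 2 and 3 give the notation, assumptions and estimands. Section 4 treats estimation, variance estimation and confidence intervals. Section 5 gives the minimax rates, Section 6 considers longer chains of contact, and Section 7 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Counterfactuals

There are $N$ groups. Group $i$ has $n_i$ members and receives the allocation $\mathbf A_i=(A_{i1},\dots,A_{in_i})\in\{0,1\}^{n_i}$. Groups of size one are allowed.

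List all conceivable contacts in time order as $c=1,\dots,T$, breaking ties in a fixed way. A contact specifies a time, a sending group $s(c)$, a receiving group $r(c)\ne s(c)$ and possibly a content. The list may include every ordered pair of groups at every time, so it conveys no knowledge of a network. A contact may be *attempted*, and an attempted contact is either *delivered* or *blocked*. Let $Z_c$ indicate delivery.

The *history* $H_i^c$ consists of $\mathbf A_i$ and the set of contacts among $1,\dots,c$ that were delivered to group $i$. For a set $U$ of groups write $H_U^c=(H_i^c:i\in U)$.

**Assumption 1 (mediation by contacts).** *There are fixed, unknown functions $M_c(\cdot)\in\{0,1\}$ and $Y_{ij}(\cdot)\in\mathbb R$ such that, under any allocation and any pattern of blocking, contact $c$ is attempted if and only if $M_c\equiv M_c(H_{s(c)}^{c-1})=1$, and individual $j$ in group $i$ has outcome $Y_{ij}\equiv Y_{ij}(H_i^T)$.*

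We call a choice of these functions a *population*. The functions are arbitrary and may differ from group to group. The content of Assumption 1 is that contacts are the only channel between groups, and that a blocked contact has no effect on its receiver. The sender is affected by delivery only through later contacts. Partial interference is the case in which every $M_c$ is zero.

### 2.2 Treatment assignment and blocking

Let $\mathcal F_c$ be the $\sigma$-field generated by all the allocations and $Z_1,\dots,Z_c$.

**Assumption 2 (design).** *The allocations $\mathbf A_i$ are independent, with known mass functions $f_i$ that may depend on fixed covariates. For a known $q\in(0,1)$,*
$$\Pr(Z_c=1\mid\mathcal F_{c-1})=qM_c .$$
*We observe the allocations, the outcomes, and every attempted contact together with whether it was delivered.*

Blocking may be carried out by the investigator, as when a platform withholds a random fraction of messages. It may also occur by chance, if Assumption 2 describes it correctly.

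## 3 Causal estimands

Let $\pi_i(\cdot\,;\alpha)$ be an allocation program for group $i$. In the terminology of Tchetgen Tchetgen and VanderWeele, it may be of type A, which treats a fixed number of members chosen at random, or of type B, which treats members independently. We assume that $f_i(\mathbf a)>0$ whenever $\pi_i(\mathbf a;\alpha)>0$, and put
$$w_i=\pi_i(\mathbf A_i;\alpha)/f_i(\mathbf A_i).$$

Let $E_{\alpha,u}$ denote expectation when all groups independently follow $\alpha$ and attempted contacts are delivered with probability $u\in[0,1]$. If blocking is an experimental device, the natural choice is $u=1$. If it occurs by chance, the natural choice is $u=q$. Suppressing $u$, define
$$\bar Y(a;\alpha)=\frac1N\sum_i\frac1{n_i}\sum_jE_{\alpha,u}(Y_{ij}\mid A_{ij}=a),\qquad \bar Y(\alpha)=\frac1N\sum_i\frac1{n_i}\sum_jE_{\alpha,u}(Y_{ij}),$$
where the conditioning events are assumed to have positive probability. The direct, indirect, total and overall effects are
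$$\overline{DE}=\bar Y(0;\alpha_0)-\bar Y(1;\alpha_0),\qquad \overline{IE}=\bar Y(0;\alpha_0)-\bar Y(0;\alpha_1),$$
$$\overline{TE}=\bar Y(0;\alpha_0)-\bar Y(1;\alpha_1),\qquad \overline{OE}=\bar Y(\alpha_0)-\bar Y(\alpha_1).$$
We write $\psi$ for any one of them.

Under partial interference these are the effects of Hudgens and Halloran (2008). With $u=1$ they compare population-wide programs, as in He and Tchetgen Tchetgen (2026). With $u=0$ they describe groups kept in isolation. The difference between the values at $u=1$ and $u=0$ is the part of an effect that would be eliminated by preventing contact.

Each of the averages above has the form
$$\mu=\frac1N\sum_iE_{\alpha,u}(\phi_i),\tag{1}$$
where $\phi_i$ is an observed function of $H_i^T$. Specifically, $\phi_i$ is
$$\frac1{n_i}\sum_j\frac{1(A_{ij}=a)Y_{ij}}{\Pr_\alpha(A_{ij}=a)}\qquad\text{or}\qquad\frac1{n_i}\sum_jY_{ij}.$$
For type A programs and outcomes in $[0,1]$, both lie in $[0,1]$.

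## 4 Inference

### 4.1 Estimation

The *traced ancestry* of group $i$ is found by backward contact tracing. Start with the set $\{i\}$ and read the attempted contacts from last to first. Whenever the receiver of a contact is in the current set, record the contact and add its sender to the set. The traced ancestry consists of the recorded contacts, their delivery status, and the groups in the final set together with their allocations.

For sets $U$ of groups, define $G_0(U)=\prod_{k\in U}w_k$. With $U^+=U\cup\{s(c)\}$, define recursively
$$G_c(U)=\begin{cases}G_{c-1}(U)&\text{if } r(c)\notin U\text{ or }c\text{ is not attempted},\\[4pt] \dfrac{u\,G_{c-1}(U^+)}{q}&\text{if } r(c)\in U\text{ and }c\text{ is delivered},\\[8pt] \dfrac{G_{c-1}(U)-u\,G_{c-1}(U^+)}{1-q}&\text{if } r(c)\in U\text{ and }c\text{ is blocked}.\end{cases}\tag{2}$$
The weight of group $i$ is $W_i=G_T(\{i\})$. It depends only on the traced ancestry of $i$. We estimate (1) by
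$$\hat\mu=\frac1N\sum_iW_i\phi_i,$$
and $\psi$ by the corresponding difference $\hat\psi$.

For illustration take $u=1$. A group to which no contact is attempted has $W_i=w_i$, the weight of Tchetgen Tchetgen and VanderWeele. Suppose instead that groups 1 and 2, to which no contacts are attempted, each attempt one contact with $i$. If both are delivered, then $W_i=w_iw_1w_2/q^2$. If only the first is delivered, then
$$W_i=\frac{w_iw_1(1-w_2)}{q(1-q)}.$$
The factor $1-w_2$, which may be negative, corrects for the realizations in which group 2 attempts nothing and so goes unseen.

**Theorem 1.** *Under Assumptions 1 and 2, for every population and every function $\phi$ of $H_i^T$,*
$$E(W_i\phi)=E_{\alpha,u}(\phi).$$
*In particular $E(\hat\psi)=\psi$ for each of the four effects. Any function of the traced ancestry of $i$ that satisfies this identity for all populations and all $\phi$ equals $W_i$ with probability one.*

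### 4.2 Variance estimation

Two groups whose traced ancestries are disjoint may still be dependent, through contacts that were possible but were not attempted. The variance can nevertheless be bounded from the observed contacts alone. Let $\hat\psi^{(k)}$ be $\hat\psi$ recomputed from the same data with the weights $w_k$ of group $k$ set to zero, and define
$$\hat V=\sum_{k=1}^N\big(\hat\psi-\hat\psi^{(k)}\big)^2 .$$

**Theorem 2.** *Under Assumptions 1 and 2, for every population,*
$$E(\hat V)\ge \operatorname{Var}(\hat\psi).$$
*More generally, for $1<\kappa\le2$,*
$$E|\hat\psi-\psi|^\kappa\le(\kappa-1)^{-2\kappa}\sum_kE\big|\hat\psi-\hat\psi^{(k)}\big|^\kappa .\tag{3}$$

The first inequality has the form of that of Efron and Stein (1981), but does not follow from it. The statistic $\hat\psi^{(k)}$ still depends on $\mathbf A_k$, which may have changed contacts and outcomes anywhere in the population.

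### 4.3 Finite sample inference

Let $m_i$ be the number of contacts in the traced ancestry of $i$. Let $d_i$ be the number of groups, including $i$, whose traced ancestry shares a group with that of $i$.

**Assumption 3 (boundedness).** *For the programs being compared, $w_i\le\bar w$ and $|\phi_i|\le\bar\phi$ for all $i$, where $\bar w\ge2$.*

Define
$$b=\bar w\,\max\{u/q,\ 1/(1-q)\}.$$
The next lemma shows that each traced contact costs at most a factor $b$, although (2) may expand into exponentially many terms.

**Lemma 1.** *If $0\le w_k\le\bar w$ for all $k$ and $\bar w\ge2$, then $|W_i|\le\bar w\,b^{m_i}$.*

For $\theta\ge1$ and $B>1$ consider the condition
$$\frac1N\sum_iE\big(d_i^2\,\theta^{m_i}\big)\le B.\tag{4}$$
It concerns only the distribution of the contacts observed in the study. It sets no limit on the number of groups that could have made contact with a given group.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and that (4) holds with $\theta>b$. Put $\kappa=\min\{2,\log\theta/\log b\}$. Then*
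$$\big(E|\hat\psi-\psi|^\kappa\big)^{1/\kappa}\le\varepsilon_N\equiv\frac{4\bar\phi\,\bar w\,B^{1/\kappa}}{(\kappa-1)^2}\,N^{-(1-1/\kappa)} .$$
*Hence, for every $\gamma\in(0,1)$ and every $N$, the interval $\hat\psi\pm\gamma^{-1/\kappa}\varepsilon_N$ covers $\psi$ with probability at least $1-\gamma$.*

This interval requires values of $\theta$ and $B$, although the estimator does not. Under a condition on the unobserved network, one can use $\hat V$ instead. Call a contact *possible* if it is attempted under some allocation and some pattern of blocking. Define the *possible ancestry* of $i$, and the numbers $\bar m_i$ and $\bar d_i$, as above with possible contacts in place of attempted ones.

**Corollary 1.** *Consider a sequence of populations satisfying Assumptions 1–3 with fixed constants. Suppose that $\liminf N\operatorname{Var}(\hat\psi)>0$ and $(\max_i\bar d_i)\,b^{\max_i\bar m_i}\le N^{1/8}$. Then $\hat\psi\pm z_{1-\gamma/2}\hat V^{1/2}$ has asymptotic coverage at least $1-\gamma$.*

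The possible contacts need not be known to compute this interval.

## 5 Optimal rates in two-stage trials

Consider groups of a common, fixed size $n\ge3$. Each group is independently assigned to $\alpha_0$ with probability $p\in(0,1/2]$ and otherwise to $\alpha_1$. Both programs are of type A, and they treat $K_0\ne K_1$ members respectively, with $0<K_0,K_1<n$. Let $u=1$, and let the list of contacts contain every ordered pair of groups at each of $N$ times. We may take $\bar w=1/p$, so that
$$b=\frac1{p\,\min(q,1-q)} .$$

For any one of the four effects, define
$$R_N=\inf_{\tilde\psi}\ \sup\ E|\tilde\psi-\psi| .$$
The infimum is over all estimators. The supremum is over all populations that have outcomes in $[0,1]$ and satisfy (4).

**Theorem 4.** *In this trial, fix $\theta\ge1$ and $B>1$.*

*(a) Let $0<q<1$, and put*
$$\nu=\begin{cases}0&\text{if }\theta\le b,\\ 1-\log b/\log\theta&\text{if } b<\theta<b^2,\\ 1/2&\text{if }\theta\ge b^2.\end{cases}$$
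*There are positive constants $C_1,C_2$ such that, for all large $N$,*
$$C_1N^{-\nu}(\log N)^{-7}\le R_N\le C_2N^{-\nu}.$$
*When $\theta\ge b^2$ the logarithmic factor can be omitted. When $\theta>b$ the upper bound is attained by $\hat\psi$.*

*(b) If $q\le1/2$, the lower bounds in (a) hold even for estimators that are given all the functions $M_c$.*

*(c) If no contact is blocked, so that $q=1$, then $\liminf R_N>0$, even though every contact is observed.*

Root-$N$ estimation over these classes is therefore possible exactly when $\theta\ge b^2$. One estimator, with no tuning, attains the optimal exponent for every $\theta>b$. By (b), when at least half of the contacts are blocked, knowing the network would not improve the worst-case exponent. By (c), tracing alone is not enough.

The dependence of $b$ on $1-q$ shows that the cost of light blocking is not peculiar to our weights. The populations used to prove this, and to prove (c), contain contacts that inhibit later contacts. Faster rates may be possible in models that restrict the responses.

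## 6 Towards inference with longer chains of contact

Theorem 3 requires $\theta>b$. If the possible contacts are restricted, rather than only the observed ones, then an exponential moment of any order suffices for a polynomial rate.

**Theorem 5.** *Suppose that Assumptions 1–3 hold, that $u=1$, and that at most $\Delta$ contacts are attempted to any one group in any realization. Suppose also that, for some $\theta>1$,*
$$\frac1N\sum_i\bar d_i\,\theta^{\bar m_i}\le B.\tag{5}$$
*Then there is an estimator $\tilde\psi$ with $E|\tilde\psi-\psi|\le CN^{-\nu'}$. The estimator uses $\theta$, $\Delta$ and $\bar w$, but no other knowledge of the network. The exponent $\nu'>0$ depends only on $(\theta,\Delta,\bar w,q)$, and $C$ depends in addition only on $B$ and $\bar\phi$.*

The construction regards $\hat\mu$ as a polynomial in $u$ and continues its low-order terms from $u=0$ to $u=1$. This device is used for partition functions by Barvinok (2016). We do not claim that $\nu'$ is optimal, and it may be small.

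Condition (5) does not require contagion to be weak. Suppose that the groups lie on an unknown graph of bounded degree, and that contact is possible only at meetings. Suppose that meetings follow independent Poisson processes of bounded rate on the edges, over a fixed period. The numbers of ancestors, ancestral contacts and descendants of a group are then dominated by Yule processes and have geometric tails. A group at distance $l$ is an ancestor with probability at most $C^l/l!$. By Hölder's inequality, the left side of (5) has bounded expectation for some $\theta>1$, whatever happens at the meetings.

## 7 Concluding remarks

We have shown that weighting estimators, conservative variance estimation and finite sample inference remain available when groups interfere, provided that the contacts which carry the interference are traced and randomly blocked. The choice of groups lets the investigator divide the work. Interference within a group need not be traced at all, while interference between groups needs no model.

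The requirements are substantial. Tracing must be complete, blocking must be fully effective, and the allocation and blocking probabilities must be known. In the trials of Section 5 we have $b\ge4$, so the root-$N$ guarantee applies to weakly coupled groups. Theorem 4 shows that this cannot be avoided under (4) alone. Incomplete tracing, estimated probabilities and the optimal exponent under (5) remain open.

## APPENDIX

Where convenient, we realize blocking by attaching an independent Bernoulli($q$) coin to each contact.

### Proof of Theorem 1

Let $\phi$ be a function of $H_U^c$, and let $\phi_z$ be its value when $Z_c$ is set to $z$. Then $\phi_0$ and $\phi_1$ are functions of $H_U^{c-1}$. We claim that
$$E\{G_c(U)\phi\mid\mathcal F_{c-1}\}=G_{c-1}(U)\,\phi_0+G_{c-1}(U^+)\,uM_c(\phi_1-\phi_0).\tag{6}$$
If $r(c)\notin U$ then $\phi_1=\phi_0$, and if $M_c=0$ then $Z_c=0$. In both cases (6) is immediate. In the remaining case the left side is
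$$q\,\frac{uG_{c-1}(U^+)}q\,\phi_1+(1-q)\,\frac{G_{c-1}(U)-uG_{c-1}(U^+)}{1-q}\,\phi_0,$$
which equals the right side. Note that (6) holds for any initial values $G_0(U)$ that are functions of the allocations.

We now show by induction on $c$ that $E\{G_c(U)\phi\}=E_{\alpha,u}(\phi)$ for all $U$ and all functions $\phi$ of $H_U^c$. For $c=0$ this follows from independence and positivity of the allocations. For $c\ge1$, Assumption 1 shows that $uM_c(\phi_1-\phi_0)$ is a function of $H_{U^+}^{c-1}$. The induction hypothesis therefore applies to both terms of (6), and
$$E\{G_c(U)\phi\}=E_{\alpha,u}\{\phi_0+uM_c(\phi_1-\phi_0)\}=E_{\alpha,u}(\phi).$$
Taking $c=T$ and $U=\{i\}$ proves unbiasedness.

For uniqueness, let $W'$ be another such function. Let $g$ be a traced ancestry that has positive probability in some population. We show that $W'(g)=W_i(g)$ by induction on the number of contacts in $g$.

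The record $g$ specifies $H_i^T$, and it specifies $H_{s(c)}^{c-1}$ for each of its contacts $c$. Consider the population in which only the contacts of $g$ can be attempted, each exactly when its sender has the history specified by $g$. Let $\phi$ indicate that $H_i^T$ is as specified by $g$.

In this population $g$ has positive probability. Suppose that $\phi=1$ and that all contacts of $g$ are attempted. Each such contact is received by $i$, or by a group that later sends a contact of $g$. Hence all the delivery statuses and allocations agree with $g$. Every other ancestry that occurs with $\phi=1$ has fewer contacts. By the induction hypothesis,
$$0=E\{(W'-W_i)\phi\}=\{W'(g)-W_i(g)\}\Pr(g).\qquad\square$$

### Proof of Theorem 2

Reveal $\mathbf A_1,\dots,\mathbf A_N,Z_1,\dots,Z_T$ in that order. Say that group $k$ *owns* the step that reveals $\mathbf A_k$ and the steps that reveal $Z_c$ with $r(c)=k$. Every step has exactly one owner.

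We first show that the Doob martingale of $\hat\psi^{(k)}$ has zero increments at the steps owned by $k$. Let $G^{(k)}$ denote (2) with $w_k=0$, under either program. By induction, $G_c^{(k)}(U)=0$ whenever $k\in U$. Repeated use of (6) then shows that $E(\hat\psi^{(k)}\mid\mathcal F_c)$ is a finite sum of terms
$$G_c^{(k)}(U)\,\phi(H_U^c),\qquad k\notin U .$$
If $r(c)=k$, each such term is $\mathcal F_{c-1}$-measurable, so the increment at $Z_c$ is zero. For $c=0$ the terms do not involve $\mathbf A_k$. By independence of the allocations, the increment at $\mathbf A_k$ is also zero.

Put $Q_k=\hat\psi-\hat\psi^{(k)}$. It follows that the Doob martingales of $\hat\psi$ and $Q_k$ have the same increments at the steps owned by $k$. Let $\Sigma_k$ be the sum of the squares of these increments. By orthogonality of martingale increments,
$$\operatorname{Var}(\hat\psi)=\sum_kE(\Sigma_k)\le\sum_k\operatorname{Var}(Q_k)\le E(\hat V).$$

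For (3) we use the following inequality of Burkholder (1988). If $X$ is the terminal value of a real martingale, and $S^2$ is the sum of its squared initial value and squared increments, then for $1<\kappa\le2$,
$$(\kappa-1)\|S\|_\kappa\le\|X\|_\kappa\le(\kappa-1)^{-1}\|S\|_\kappa .$$
Apply this first to $\hat\psi-\psi$ and then to each $Q_k$. Since $x\mapsto x^{\kappa/2}$ is subadditive,
$$E|\hat\psi-\psi|^\kappa\le(\kappa-1)^{-\kappa}\sum_kE\big(\Sigma_k^{\kappa/2}\big)\le(\kappa-1)^{-2\kappa}\sum_kE|Q_k|^\kappa.\qquad\square$$

### Proof of Lemma 1

Fix a traced ancestry of $i$ with $v$ groups and $m$ contacts. Introduce formal binary variables $\xi_k$ for its groups and $\xi_c,\eta_c$ for its contacts. Give them the following means:

- $w_k$ for $\xi_k$;
- $u/q$ for $\xi_c$ if $c$ is delivered, and $1/(1-q)$ if $c$ is blocked;
- $u$ for $\eta_c$.

Let $E^\circ$ denote summation against the product signed measure under which a variable with mean $y$ has mass $y$ at 1 and mass $1-y$ at 0.

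Start with $x_k=\xi_k$. Take the contacts in time order, and at contact $c$ replace $x_{r(c)}$ by
$$x_{r(c)}\,\xi_c\,x_{s(c)}\quad\text{if $c$ is delivered},\qquad x_{r(c)}\,\xi_c\,(1-\eta_cx_{s(c)})\quad\text{if $c$ is blocked}.$$
Since $x_k^2=x_k$, the quantities $E^\circ\prod_{k\in U}x_k$ satisfy (2). Thus $W_i=E^\circ(x_i)$, where $x_i$ is the final value.

First consider a formula built from products and complements in which no variable occurs twice. For $D\ge1$, the interval $[1-D,D]$ is preserved by $y\mapsto1-y$. For $D,D'\ge1$, the product of a number in $[1-D,D]$ and a number in $[1-D',D']$ lies in $[1-DD',DD']$. Put $\beta=\max\{u/q,1/(1-q)\}$. We may take $D=\bar w$ for $\xi_k$, $D=\beta$ for $\xi_c$ and $D=1$ for $\eta_c$. Any such formula therefore has $|E^\circ|\le\bar w^v\beta^m$.

In the computation of $x_i$, some initial or intermediate values of the $x_k$ may be used more than once, where we count the final output as a use. The first use of such a value is a contact sent by $k$. If $k\ne i$, this cannot be the last contact sent by $k$, because the last event involving $k$ in the ancestry is a contact that it sends. So at most $m-(v-1)$ values are used more than once.

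Sum over all assignments of constants in $\{0,1\}$ to these values. For each assignment, substitute the constants wherever the values are used. Multiply the resulting output by the indicators that the formulas defining these values give the assigned constants. The sum of these products is $x_i$, and no variable occurs twice in any one product. Therefore
$$|W_i|\le2^{m-v+1}\bar w^v\beta^m\le\bar w\,(\bar w\beta)^m.\qquad\square$$

### Proof of Theorem 3

Let $I_k$ be the set of groups whose traced ancestry contains $k$. Setting $w_k=0$ changes $W_i$ only for $i\in I_k$. Lemma 1 applies before and after the change, and $\hat\psi$ is a difference of two weighted means. Hence
$$|Q_k|\le\frac{4\bar\phi\bar w}N\sum_{i\in I_k}b^{m_i}.$$
For $i\in I_k$ we have $|I_k|\le d_i$. Also, each $i$ belongs to at most $d_i$ of the sets $I_k$, since every group is in its own ancestry. By Hölder's inequality, and because $b^\kappa\le\theta$,
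$$\sum_k\Big(\sum_{i\in I_k}b^{m_i}\Big)^\kappa\le\sum_k\sum_{i\in I_k}d_i^{\kappa-1}b^{\kappa m_i}\le\sum_id_i^2\theta^{m_i}.$$
The moment bound follows from (3) and (4). The coverage statement follows from Markov's inequality. $\square$

### Proof of Corollary 1

Put $d=\max_i\bar d_i$ and $m=\max_i\bar m_i$. Assign to each group its allocation and the coins of the contacts addressed to it. These collections are independent across groups. The $i$th summand of $N\hat\psi$ depends only on the collections of the groups in its possible ancestry. The summands thus have a dependency graph of degree at most $d$, and by Lemma 1 they are $O(b^m)$.

Baldi and Rinott (1989) show that a sum of $N$ variables bounded by $L$, with dependency degree at most $d$ and variance $\sigma^2$, is asymptotically normal if $Nd^2L^3/\sigma^3\to0$. Here that ratio is $O(N^{-1/8})$.

Next, each $NQ_k$ is $O(db^m)$ and is independent of $Q_l$ for all but at most $d^3$ values of $l$. Hence
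$$\operatorname{Var}(N\hat V)=O\{d^3(db^m)^4/N\}=O(N^{-1/8}).$$
By Theorem 2, $\hat V/\operatorname{Var}(\hat\psi)\ge1-o_P(1)$, and the result follows. $\square$

### Proof of Theorem 4

The upper bound follows from Theorem 3 when $\theta>b$, and is trivial otherwise.

For the lower bounds, let $S_i$ indicate assignment to $\alpha_0$. This is a function of $\mathbf A_i$. We use outcomes $Y_{ij}=(1-A_{ij})O_i$, where $O_i\in\{0,1\}$. In each construction $O_i$ is zero when every group follows $\alpha_1$, and is nonrandom when every group follows $\alpha_0$ and $u=1$. Let $\mu$ be the average of the $O_i$ in the latter case. Then
$$\overline{DE}=\overline{IE}=\overline{TE}=\mu,\qquad \overline{OE}=(1-K_0/n)\mu,$$
so it suffices to bound the risk for $\mu$.

**Step 1: the bound $N^{-1/2}$.** Allow no contacts, so that (4) holds. Let $O_i=S_iy_i$, with the $y_i$ drawn as independent fair bits. With probability tending to one, at least $N/4$ groups have $S_i=0$. Given the data, the sum of their $y_i$ is binomial with success probability $1/2$. The Bayes risk is therefore at least a constant times $N^{-1/2}$. This proves the lower bound when $\theta\ge b^2$.

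**Step 2: chains.** Let $q<1$ and $\theta<b^2$. Put
$$\theta'=\max(\theta,b),\qquad m=\left\lfloor\frac{\log\{N/(\log N)^6\}}{\log\theta'}\right\rfloor,\qquad h=\lfloor b^{m-1}/8\rfloor .$$
For large $N$ we have $h(m+1)\le N$, and $h/N$ is at least a constant times $N^{-\nu}(\log N)^{-6}$.

Form $h$ disjoint chains of groups, each with positions $0,\dots,m$. *Link* $j$ is the contact at time $j$ from position $j-1$ to position $j$. No other contacts are possible, and $O_i=0$ except at position $m$.

In both constructions below, any given $j$ consecutive links are all attempted with probability at most $b^{1-j}$. This has two consequences. First,
$$\Pr(\text{all $m$ links of some chain are attempted})\le1/8.\tag{7}$$
Second, a maximal run of $j$ attempted links involves $j+1$ groups, each with $d_i\le j+1$ and $m_i\le j$. Therefore
$$\sum_iE(d_i^2\theta^{m_i})\le N+hm\sum_{j=1}^m(j+1)^3\theta'^{\,j}b^{1-j}=N+O(m^5\theta'^{\,m})=N+o(N).$$
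So (4) holds for large $N$.

**Step 3: $q\le1/2$.** Here $1/b=pq$. Let link $j$ be attempted exactly when its sender has $S=1$ and either $j=1$ or link $j-1$ was delivered. Compare two populations. In the first, $O=0$. In the second, $O$ at position $m$ indicates delivery of link $m$.

Their values of $\mu$ differ by $h/N$. By (7), they produce the same data with probability at least $7/8$. The risk is therefore at least $7h/(16N)$. The functions $M_c$ are the same in the two populations, as they are throughout Step 1. This proves (a) for $q\le1/2$, and also (b).

**Step 4: $q>1/2$, the priors.** Put $\rho=p(1-q)=1/b\le1/4$. A chain has a *type* $\ell\in\{0,\dots,m\}$, meaning that only its last $\ell$ links are enabled. An enabled link is attempted exactly when its sender has $S=1$ and the preceding link, if any, was *not* delivered. When every group follows $\alpha_0$ and $u=1$, link $m$ is delivered exactly when $\ell$ is odd.

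Let $a_k$ be the probability, in the study, that the $k$th enabled link is attempted, and put $a_0=0$. Then $a_{k+1}=p(1-qa_k)$, which gives
$$\sum_{k\ge0}(1-a_k)z^k=\frac1{\Gamma(z)},\qquad \Gamma(z)=\frac{(1-z)(1+pqz)}{1-\rho z}.$$
Let $J$ be the number of consecutive attempted links ending with link $m$. Thus $J=0$ if link $m$ is not attempted. With $t_0=1$ and $t_j=p\rho^{j-1}$ for $j\ge1$,
$$\Pr(J=j\mid\ell)=t_j\,(1-a_{\ell-j})\,1(j\le\ell).$$

Let $g_\ell$ be the coefficient of $z^{m-\ell}$ in $\Gamma$. Comparing coefficients of $z^{m-j}$ in $\Gamma\cdot(1/\Gamma)=1$ gives
$$\sum_\ell g_\ell\Pr(J=j\mid\ell)=0\qquad(0\le j<m).\tag{8}$$
We have $1\le\|g\|_1\le2(1+pq)/(1-\rho)\le4$. Since $\Gamma(1)=0$, as $m\to\infty$,
$$\Big|\sum_{\ell\text{ odd}}g_\ell\Big|\to\frac{|\Gamma(-1)|}2=\frac{1-pq}{1+\rho}\ge\frac25 .$$

For $\delta\in[0,1)$, define a prior $P_\delta$ on populations as follows.

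- The end group of chain $e$ is fixed. At each earlier position, a fixed set of $h$ groups is assigned to the chains by an independent uniform permutation.
- The types $\ell_e$ are independent, with probabilities $|g_\ell|/\|g\|_1$. Put $\sigma_e=\operatorname{sign}(g_{\ell_e})$.
- Given the types, draw independent bits $y_e$ with $\Pr(y_e=1)=(1+\delta\sigma_e)/2$. At the end of chain $e$, set $O=y_e\,1(\text{link $m$ is delivered})$.

Take $\delta=(20m)^{-1/2}$. For large $N$, the means of $\mu$ under $P_\delta$ and $P_0$ differ by
$$\lambda=\frac{h\delta}{2N\|g\|_1}\Big|\sum_{\ell\text{ odd}}g_\ell\Big|\ge\frac{h\delta}{32N}.$$
Under either prior, the standard deviation of $\mu$ is at most $\sqrt h/N=o(\lambda)$.

**Step 5: the priors are hard to distinguish.** Call positions $m-J_e,\dots,m$ the *head* of chain $e$. Let its *tail* consist of its type and the unlabelled record of allocations and contacts at the earlier positions. Consider an observer who is given all the pairs $(J_e,y_e)$ and, for each $j$, the unordered collection of tails of the chains with $J_e=j$. Denote these collections together by $\mathcal T$.

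This observer can simulate the actual data without knowing $\delta$, for two reasons. First, the event $J_e=j$ is the intersection of a condition on the tail and a condition on the allocations and coins of the head. Given $J_e$, the allocations and coins of the head are thus independent of the tail and of $y_e$, and their law is free of $\delta$. Second, no attempted contact joins a head to its tail, and the labels are uniformly permuted. Exchanging tails among chains with the same $J_e$ therefore leaves the law of the labelled data unchanged. It suffices to bound the total variation distance for this observer.

The joint law of the $J_e$ and $\mathcal T$ is free of $\delta$. Condition on values of the $J_e$ that are all less than $m$. By (8), the $\sigma_e$ are then independent signs with mean zero. The likelihood ratio of $P_\delta$ to $P_0$ is
$$E\Big[\prod_e\{1+\delta\sigma_e(2y_e-1)\}\ \Big|\ \mathcal T\Big],$$
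where the $y_e$ are held fixed in the expectation. Under $P_0$ the $y_e$ are independent fair bits. Writing $\sigma_I=\prod_{e\in I}\sigma_e$, the second moment of the likelihood ratio is thus
$$\sum_{I\subseteq\{1,\dots,h\}}\delta^{2|I|}\,E\big[\{E(\sigma_I\mid\mathcal T)\}^2\big].$$
Expansions of this kind for permutation mixtures are studied by Han and Niles-Weed (2024).

The sum factorizes over the at most $m$ classes of chains with a common value of $J_e$. Consider a class of $h'$ chains and a subset $I$ of size $k$. By exchangeability, $E(\sigma_I\mid\mathcal T)$ is the average of $\sigma_{I'}$ over all $\binom{h'}k$ subsets $I'$ of size $k$. These products are orthonormal, so the average has second moment $1/\binom{h'}k$. Each class therefore contributes at most $\sum_k\delta^{2k}=1/(1-\delta^2)$.

The conditional chi-squared divergence is at most $(1-\delta^2)^{-m}-1\le1/19$. The conditional total variation distance is then less than $1/8$. Together with (7), this bounds the total variation distance between the two laws of the data by $1/4$.

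Given an estimator of $\mu$ with maximum risk $R$, test $P_\delta$ against $P_0$ by choosing the prior whose mean is nearer to the estimate. An error requires either that $\mu$ be at least $\lambda/4$ from its prior mean, or that the estimate be at least $\lambda/4$ from $\mu$. The two error probabilities sum to at least $3/4$. By Chebyshev's and Markov's inequalities,
$$3/4\le o(1)+8R/\lambda .$$
So $R$ is at least a constant times $h\delta/N$. This completes the proof of (a).

**Step 6: $q=1$.** Use the construction of Step 4 with $m=2$, $\rho=0$ and $h=\lfloor\epsilon N\rfloor$, where $\epsilon=\min\{1/3,(B-1)/(8\theta)\}$. At most one link in each chain is attempted. Hence $J<2$ always, and
$$\sum_id_i^2\theta^{m_i}\le N+8\theta h\le BN .$$
Now $(g_0,g_1,g_2)=(-p,\,-(1-p),\,1)$. Equation (8) still holds, and $|\sum_{\ell\text{ odd}}g_\ell|=1-p\ge1/2$. Step 5 applies with $\lambda$ bounded away from zero, which proves (c). $\square$

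### Proof of Theorem 5

It suffices to estimate a mean of the form (1). Write $\mu(u)$ and $\hat\mu(u)=\sum_j\hat\mu_ju^j$ to show the dependence on $u$.

Condition on the coins of the $\bar m_i$ contacts in the possible ancestry of $i$. This gives
$$E_{\alpha,u}(\phi_i)=\sum_Iu^{|I|}(1-u)^{\bar m_i-|I|}\,\phi_{i,I},$$
where $I$ ranges over subsets of those contacts, and the constants $\phi_{i,I}$ satisfy $|\phi_{i,I}|\le\bar\phi$. By (5), the polynomial $\mu$ satisfies $|\mu(z)|\le\bar\phi B$ on the ellipse
$$\Omega=\{z\in\mathbb C:|z|+|1-z|<\theta\}.$$
By Theorem 1, $\hat\mu_j$ is unbiased for the $j$th coefficient of $\mu$.

To bound its variance, expand (2) backward from $\{i\}$. Every addition of a sender contributes a factor $u$. A term of degree $j$ thus involves at most $j+1$ groups and at most $\Delta(j+1)$ attempted contacts. Each of these contacts offers at most two choices, and contributes a factor of modulus at most $1/\min(q,1-q)$ to the coefficient. The coefficient of $u^j$ in $W_i$ is therefore bounded by $\Lambda^{j+1}$, where
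$$\Lambda=\bar w\,\{2/\min(q,1-q)\}^\Delta .$$
Summands whose possible ancestries share no group are independent, and (5) gives $\sum_i\bar d_i\le BN$. Hence
$$\operatorname{Var}(\hat\mu_j)\le\bar\phi^2\Lambda^{2j+2}B/N .$$

By the Riemann mapping theorem and a rotation, there is a conformal map $\chi$ from the unit disc onto $\Omega$ with $\chi(0)=0$ and $\chi(\zeta)=1$ for some $\zeta\in(0,1)$. Both $\chi$ and $\zeta$ depend only on $\theta$. Writing $[z^k]$ for a Taylor coefficient, define
$$\tilde\mu=\operatorname{Re}\sum_{k=0}^{L}\zeta^k\,[z^k]\,\hat\mu\{\chi(z)\}.$$

By Cauchy's estimates, the coefficients of $\mu\circ\chi$ are bounded by $\bar\phi B$. The bias of $\tilde\mu$ for $\mu(1)$ is thus at most $\bar\phi B\zeta^{L+1}/(1-\zeta)$. Also, $[z^k]\chi^j$ vanishes for $j>k$ and has modulus at most $\theta^j$. It follows that
$$E|\tilde\mu-E\tilde\mu|\le C(\theta\Lambda)^LN^{-1/2}.$$
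Taking $L=\lfloor\log N/\{2\log(\theta\Lambda/\zeta)\}\rfloor$ proves the theorem with
$$\nu'=\frac{\log(1/\zeta)}{2\log(\theta\Lambda/\zeta)} .\qquad\square$$
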